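# JOINT LAW OF A GROWING NUMBER OF LEADING SAMPLE EIGENVALUES IN A SPIKED COVARIANCE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* The $M$ largest eigenvalues of a spiked sample covariance matrix are shown to be close in Hellinger distance to the eigenvalues of an explicit $M\times M$ random matrix. The spikes may be unbounded and need not be separated from each other. Conditionally on the remaining sample eigenvalues, a non-asymptotic bound holds for arbitrary noise. In the Gaussian spiked model, with sample size $n$ and spikes at least $\delta$ above the phase transition, the error is $O(\sqrt{M/(n\delta^3)})$. For fixed $\delta$ there is also a deterministic approximating law, valid for every $M=o(n)$. The total variation distance from independence between the leading and the remaining eigenvalues is of exact order $\sqrt{M/n}$ for well-conditioned populations of dimension proportional to $n$.

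*Key words and phrases:* Growing rank, Hellinger distance, principal component analysis, spiked covariance model.

## 1. Introduction

In fixed dimension, a sample eigenvalue attached to a simple population eigenvalue is asymptotically normal (T. W. Anderson (1963)). The picture changes when the dimension $N$ and the sample size $n$ satisfy $N/n\to\gamma>0$. In the spiked model $\Sigma=\mathrm{diag}(\ell_1,\ldots,\ell_M,1,\ldots,1)$ of Johnstone (2001), a spike produces an outlier only if it exceeds $1+\sqrt\gamma$ (Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)). For real Gaussian data, fixed $M$, $\gamma<1$ and $N/n-\gamma=o(n^{-1/2})$, Paul (2007, Thm 3) proved that a simple spike above this threshold satisfies

$$\sqrt n\Big(\widehat\ell_\nu-\ell_\nu-\frac{\gamma\ell_\nu}{\ell_\nu-1}\Big)\Longrightarrow N\Big(0,\,2\ell_\nu^2\Big(1-\frac{\gamma}{(\ell_\nu-1)^2}\Big)\Big).\tag{1}$$

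Much more is now known for fixed $M$. Bai and Yao (2008, 2012) allowed non-Gaussian data, multiple spikes and a general bulk. Yang and Johnstone (2018) obtained an Edgeworth correction. Bao, Ding, Wang and Wang (2022) let the spikes approach the threshold, and Bloemendal and Virág (2016) treated the critical window. Zhang, Zheng, Pan and Zhong (2022) proved that the outliers are asymptotically independent of linear spectral statistics.

For growing $M$, the available limit laws concern a bounded number of eigenvalues at a time. Cai, Han and Pan (2020) considered $o(n^{1/6})$ divergent spikes. Diaconu (2023) studied a separated divergent spike in the presence of many more, and Péché (2006) studied the top eigenvalue of a deformed complex Gaussian Wigner matrix. Huang (2018) located all the outliers for $M=o(n)$; see Shmalo (2026) for rectangular models. In discussing additive perturbations, Huang (2018, Remark 2.5) left open the joint law of the outliers in this range.

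The present paper finds that joint law for the covariance model. The $N\times n$ data matrix is

$$\mathbf X=\begin{bmatrix}\Lambda^{1/2}\mathbf Z_A\\ \mathbf X_B\end{bmatrix},\qquad \Lambda=\mathrm{diag}(\ell_1,\ldots,\ell_M),\quad \ell_1\ge\cdots\ge\ell_M>0,\quad 1\le M<n.\tag{2}$$

Here $\mathbf Z_A$ has i.i.d. $N(0,1)$ entries, and the noise block $\mathbf X_B$ is any real random matrix independent of $\mathbf Z_A$. After a rotation, every centered Gaussian sample with nonsingular covariance has this form. The object of study is the law of the whole vector of $M$ leading eigenvalues of $\mathbf S=n^{-1}\mathbf X\mathbf X^T$, in a metric that dominates total variation. Gaussianity of $\mathbf Z_A$ is essential to the method, and eigenvectors are not considered.

The approximating law contains square-root factors that go back to fixed-dimension expansions (G. A. Anderson (1965), Muirhead (1982, Sec. 9.5)). The proof starts from the known Dixon–Anderson densities for rank-one updates and bordered matrices (Neretin (2003), Forrester and Rains (2005)), which Forrester (2013) applied to Wishart matrices with general covariance. The new step is to condition on all the lower eigenvalues while the spikes are added one at a time. This produces an exact $M\times M$ matrix model, which is a small perturbation of a log-concave law.

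Section 2 states the results and an application to testing. Section 3 derives the exact model, and Section 4 proves the main theorem. Section 5 treats Gaussian noise. Auxiliary estimates are proved in Appendix A and Appendix B.

## 2. Discussion of the Results

Let $\widehat\ell_1\ge\cdots\ge\widehat\ell_n$ be the eigenvalues of $n^{-1}\mathbf X^T\mathbf X$. They agree with those of $\mathbf S$ apart from zeros. Put

$$\widehat\ell_A=(\widehat\ell_1,\ldots,\widehat\ell_M),\qquad \widehat\ell_B=(\widehat\ell_{M+1},\ldots,\widehat\ell_n),\qquad \widehat F=\frac1n\sum_{j>M}\delta_{\widehat\ell_j}.$$

The symbol $\mathcal L$ denotes a law, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_{TV}\le h\le\sqrt2$, that $h^2$ is convex, and that $h$ cannot increase under a measurable map.

Let $F$ be a nonzero finite measure with compact support. Define $\mathcal W(\Lambda,F)$ as the law on real symmetric $M\times M$ matrices $Y>(\max\operatorname{supp}F)I$ with density proportional to

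$$\exp\Big\{-\frac n2\operatorname{tr}\Lambda^{-1}Y+\frac n2\int\log\det(Y-tI)\,dF(t)\Big\}.\tag{3}$$

The law of the ordered eigenvalues of $Y$ is denoted by $\mathcal W_{\rm eig}(\Lambda,F)$.

### 2.1. Conditional law of the $M$ largest eigenvalues

Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $H_0=n^{-1}\mathbf X_B^T\mathbf X_B$. Let $\rho>\mu_1$ be the unique solution of $n^{-1}\sum_j(\rho-\mu_j)^{-1}=1/\ell_M$, and put $g=\rho-\mu_1$. The role of the sample size is played by

$$n_*=\min_{0\le u\le\mu_1-\mu_n}\ \sum_{j=1}^n\frac{g(g+u)}{(\rho+u-\mu_j)^2}\ \ge\ \frac{ng^2}{(g+2\mu_1-2\mu_n)^2}.\tag{4}$$

**Theorem 1.** *There is an absolute constant $C$ such that, in every model of the form* (2),

$$\mathbb E\,h^2\big(\mathcal L(\widehat\ell_A\mid\widehat\ell_B),\ \mathcal W_{\rm eig}(\Lambda,\widehat F)\big)\le C\,\mathbb E\min\Big\{1,\frac M{n_*}\Big\}.\tag{5}$$

Nothing is assumed about $N$, the spacings of the spikes, or the moments and dependence of the noise. By (4), $n_*$ is of order $n$ whenever the gap $g$ is at least a fixed fraction of the width of the noise spectrum.

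The order in (5) is attained. If $\mathbf X_B=0$ and $\Lambda=I$, then $n_*=n$. The statistic $n\sum_{\nu\le M}\widehat\ell_\nu$ is $\chi^2_{nM}$ under the true law and $\chi^2_{(n+1)M}$ under the approximation. The Hellinger distance between these is of order $\sqrt{M/n}$.

### 2.2. Spikes close to the phase transition

**Theorem 2.** *Suppose that the observations are i.i.d. $N(0,\mathrm{diag}(\ell_1,\ldots,\ell_M,1,\ldots,1))$, that $\gamma_n=(N-M)/n\in[\gamma_0,1/\gamma_0]$, and that $\ell_M\ge1+\sqrt{\gamma_n}+\delta$ with $0<\delta\le1$. Then*

$$\mathbb E\,h^2\big(\mathcal L(\widehat\ell_A\mid\widehat\ell_B),\ \mathcal W_{\rm eig}(\Lambda,\widehat F)\big)\le C(\gamma_0)\,\frac{M}{n\delta^3}.$$

For fixed $\delta$ this covers every $M=o(n)$. For fixed $M$ it covers every $\delta\gg n^{-1/3}$, which is the whole range above the critical window.

When $\ell_1=\cdots=\ell_M=\ell$, the approximating density on $x_1>\cdots>x_M>\widehat\ell_{M+1}$ is proportional to

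$$\prod_{\nu<\nu'}(x_\nu-x_{\nu'})\prod_{\nu=1}^M\Big[e^{-nx_\nu/(2\ell)}\prod_{j=M+1}^n(x_\nu-\widehat\ell_j)^{1/2}\Big].$$

Conditioning on $\sum_\nu x_\nu$ removes the only unknown parameter. Hence any test for equality of the spikes that is calibrated by this conditional law has its nominal level, up to an error $O(\sqrt{M/(n\delta^3)})$.

### 2.3. Unconditional law

Now let the observations be i.i.d. $N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\ell_1\ge\cdots\ge\ell_N>0$ and $M<\min(n,N)$. Assume that, for some $\delta\in(0,1)$,

$$\ell_{M+1}\le(1-\delta)\ell_M,\qquad\frac1n\sum_{j>M}\frac{\ell_j^2}{(\ell_M-\ell_j)^2}\le1-\delta,\qquad\frac1n\sum_{j>M}\ell_j\le\frac{\ell_M}\delta.\tag{6}$$

Put $\psi(\alpha)=\alpha+n^{-1}\sum_{j=1}^N\alpha\ell_j/(\alpha-\ell_j)$. For $z\in\mathbb C^+$, the equation $\psi(\alpha)=z$ has exactly one solution $\alpha(z)\in\mathbb C^+$. Moreover $1/\alpha(z)=\int(z-t)^{-1}dF_\Sigma(t)$ for a compactly supported probability measure $F_\Sigma$ on $[0,\infty)$, the deformed Marčenko–Pastur law (Silverstein and Bai (1995)). Let $F_\Sigma^-$ be the measure with distribution function $\min\{F_\Sigma,1-M/n\}$.

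**Theorem 3.** *Under* (6),

$$h\big(\mathcal L(\widehat\ell_A,\widehat\ell_B),\ \mathcal W_{\rm eig}(\Lambda,F_\Sigma^-)\otimes\mathcal L(\widehat\ell_B)\big)\le C(\delta)\sqrt{M/n}.$$

*In particular, the same bound holds for the total variation distance between $\mathcal L(\widehat\ell_A)$ and the deterministic law $\mathcal W_{\rm eig}(\Lambda,F_\Sigma^-)$.*

The hypotheses of (1) imply (6) for large $n$, with $M=\nu$ and the smaller spikes counted as noise. The constants in (1) can be read off from (3) with $F=\widehat F$. The exponent is concave, with maximum at $\mathrm{diag}(r_1,\ldots,r_M)$, where $\int(r_i-t)^{-1}d\widehat F=1/\ell_i$. By interlacing and Bai and Silverstein (2004), $r_\nu$ is within $o_P(n^{-1/2})$ of the centering in (1). Laplace's method gives $\sqrt n\,Y_{\nu\nu}$ the variance $2/\int(r_\nu-t)^{-2}d\widehat F$, which converges to the variance in (1). The off-diagonal entries move a simple eigenvalue by only $O_P(1/n)$.

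### 2.4. Dependence on the remaining eigenvalues

**Theorem 4.** *Suppose that* (6) *holds, that $\delta\le N/n\le1/\delta$, that $\ell_1\le\ell_N/\delta$, and that $M\le\min(n,N)/4$. Then, with $c(\delta)>0$,*

$$c(\delta)\sqrt{M/n}\le d_{TV}\big(\mathcal L(\widehat\ell_A,\widehat\ell_B),\ \mathcal L(\widehat\ell_A)\otimes\mathcal L(\widehat\ell_B)\big)\le C(\delta)\sqrt{M/n}.$$

In this setting the two groups of eigenvalues are asymptotically independent if and only if $M=o(n)$. By the triangle inequality, no other product measure can improve the rate in Theorem 3.

## 3. Representation of the Leading Eigenvalues of S

In this section and the next, $\mathbf X_B$ is held fixed. Let $z_\nu^T$ be the $\nu$th row of $\mathbf Z_A$, and define

$$H_\nu=H_{\nu-1}+\frac{\ell_\nu}nz_\nu z_\nu^T,\qquad\nu=1,\ldots,M,$$

so that $H_M=n^{-1}\mathbf X^T\mathbf X$. Let $a^\nu$ consist of the $\nu$ largest eigenvalues of $H_\nu$, and $b^\nu$ of the other $n-\nu$, both in decreasing order. Put $p_\nu(x)=\prod_j(x-b_j^\nu)$ and $b=(b^0,\ldots,b^M)$. Interlacing gives

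$$\mu_1\ge b_j^{\nu-1}\ge b_j^\nu\ge b_{j+1}^{\nu-1}\ge\mu_n,\qquad\qquad\mu_j\le\widehat\ell_j\le\mu_1\quad(j>M).\tag{7}$$

For a symmetric $M\times M$ matrix $Y$, let $Y_\nu$ be its upper left $\nu\times\nu$ corner. Determinants of size zero equal one.

**Proposition 1.** *Given $b$, the array $(a^1,\ldots,a^M)$ is distributed as the spectra of $(Y_1,\ldots,Y_M)$, where $Y$ has the law $P_b$ with density proportional to*

$$e^{-\frac n2\operatorname{tr}\Lambda^{-1}Y}\prod_{\nu=1}^M\frac{\det p_\nu(Y_\nu)}{[\det p_{\nu-1}(Y_\nu)\,\det p_\nu(Y_{\nu-1})]^{1/2}}\tag{8}$$

*on the set where $Y_\nu>b_1^{\nu-1}I$ for all $\nu$.*

**Proof.** Write $\Delta$ for the positive Vandermonde product. Let $\tau_1>\cdots>\tau_r$ be the distinct eigenvalues of $H_{\nu-1}$, with multiplicities $m_s$. In $H_\nu$, each $\tau_s$ has multiplicity $m_s-1$. The other eigenvalues $\lambda_s$ satisfy $\lambda_1>\tau_1>\cdots>\lambda_r>\tau_r$ and are determined by

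$$1-\sum_s\frac{w_s}{x-\tau_s}=\prod_s\frac{x-\lambda_s}{x-\tau_s}.$$

Given the past, the weights $w_s$ are independent $(\ell_\nu/n)\chi^2_{m_s}$ variables. So the spectra form a Markov chain. By induction, the entries of $a^\nu$ are almost surely simple eigenvalues, and $a^\nu=(\lambda_1,\ldots,\lambda_\nu)$.

Taking residues and expanding at infinity gives

$$w_s=\frac{\prod_l|\tau_s-\lambda_l|}{\prod_{l\ne s}|\tau_s-\tau_l|},\qquad\sum_sw_s=\sum_s(\lambda_s-\tau_s).$$

The weights are affine functions of the coefficients of $\prod_l(x-\lambda_l)$, with Jacobian $1/\Delta(\tau)$. The map from roots to coefficients has Jacobian $\Delta(\lambda)$. Hence the transition density is a constant times

$$\frac{\Delta(\lambda)}{\Delta(\tau)}\prod_sw_s^{m_s/2-1}\exp\Big\{-\frac n{2\ell_\nu}\sum_s(\lambda_s-\tau_s)\Big\}.$$

Write $a=a^\nu$ and $a'=a^{\nu-1}=(\tau_1,\ldots,\tau_{\nu-1})$. The factors that join $a_l$ to a lower eigenvalue multiply to

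$$\prod_{s>\nu}(a_l-\lambda_s)\prod_{s\ge\nu}(a_l-\tau_s)^{m_s/2-1}=p_\nu(a_l)\,p_{\nu-1}(a_l)^{-1/2}.$$

Those that join $a_i'$ to a lower eigenvalue multiply to

$$\prod_{s>\nu}(a_i'-\lambda_s)^{-1/2}\prod_{s\ge\nu}(a_i'-\tau_s)^{-1+1/2+(1-m_s/2)}=p_\nu(a_i')^{-1/2}.$$

The remaining factors that involve $a$ or $a'$ are

$$\Delta(a)\prod_{l,i}|a_l-a_i'|^{-1/2}\ \exp\Big\{-\frac n{2\ell_\nu}\Big(\sum_la_l-\sum_ia_i'\Big)\Big\}.\tag{9}$$

The constraints on these variables are that $a$ and $a'$ interlace and that $a_\nu>b_1^{\nu-1}$.

Now suppose that $Y_{\nu-1}$ has spectrum $a'$. Border it with a diagonal entry $Y_{\nu\nu}$ and a column whose coordinates in the eigenbasis of $Y_{\nu-1}$ are $v_i$. The spectrum $a$ of $Y_\nu$ is determined by

$$x-Y_{\nu\nu}-\sum_i\frac{v_i^2}{x-a_i'}=\frac{\prod_l(x-a_l)}{\prod_i(x-a_i')}.$$

As before, $Y_{\nu\nu}=\sum a_l-\sum a_i'$, and $\prod_i|v_i|^{-1}=\Delta(a')\prod_{l,i}|a_l-a_i'|^{-1/2}$. The map $a\mapsto(Y_{\nu\nu},(v_i^2))$ has Jacobian $\Delta(a)/\Delta(a')$. Therefore (9) is the density of the image of $\exp\{-nY_{\nu\nu}/(2\ell_\nu)\}\,dY_{\nu\nu}\,dv$. Multiplying over $\nu$ proves the result. $\square$

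To compare (8) with (3), restrict attention to $Y>\mu_1I$. For $t\le\mu_1$, put $d_\nu(t)=\det(Y_\nu-tI)/\det(Y_{\nu-1}-tI)$. The square of the $\nu$th factor in (8) is

$$\frac{\det p_\nu(Y_\nu)}{\det p_{\nu-1}(Y_{\nu-1})}\cdot\frac{\prod_jd_\nu(b_j^\nu)}{\prod_jd_\nu(b_j^{\nu-1})}.$$

The first ratios telescope to $\det p_M(Y)$. So, on $Y>\mu_1I$, the density of $P_b$ with respect to $\mathcal W(\Lambda,\widehat F)$ is a constant times $e^{\Psi}$, where

$$2\Psi(Y)=\sum_{\nu=1}^M\Big[\sum_{j=1}^{n-\nu}\log d_\nu(b_j^\nu)-\sum_{j=1}^{n-\nu+1}\log d_\nu(b_j^{\nu-1})\Big].$$

Let $Y-tI=L_tL_t^T$ be the Cholesky factorization, and let $W_t=L_t^{-1}$. Since $W_t$ is lower triangular,

$$-\partial_t\log d_\nu(t)=\operatorname{tr}(Y_\nu-tI)^{-1}-\operatorname{tr}(Y_{\nu-1}-tI)^{-1}=(W_tW_t^T)_{\nu\nu}.$$

Set $b^\nu_{n-\nu+1}=\mu_n$. By (7), the intervals $[b_j^\nu,b_j^{\nu-1}]$, $1\le j\le n-\nu+1$, have disjoint interiors. Let $D_t$ be the diagonal matrix whose $\nu$th entry is the indicator that $t$ lies in their union. Then

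$$2\Psi(Y)=-\log\det(Y-\mu_nI)+\int_{\mu_n}^{\mu_1}\operatorname{tr}(D_tW_tW_t^T)\,dt.\tag{10}$$

Only two properties of $D_t$ will be used: it does not depend on $Y$, and $\|D_t\|\le1$.

The next result, proved in Appendix A, keeps the leading eigenvalues away from $\mu_1$.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for $0<\epsilon\le1/2$,*

$$\mathbb P(\widehat\ell_M\le\rho-\epsilon g\mid\mathbf X_B)\le2\cdot9^M\exp(-c\epsilon^2n_*).$$

## 4. Proof of Theorem 1

For a symmetric matrix $E$ and $t<\lambda_{\min}(Y)$, put

$$|E|_t=\|(Y-tI)^{-1/2}E(Y-tI)^{-1/2}\|_{HS}.$$

The negative of the exponent in (3) is strictly convex, and its Hessian at $Y$ is the quadratic form

$$\|E\|_Y^2=\frac n2\int|E|_t^2\,dF(t).\tag{11}$$

For a function $f$ of $Y$, let $\|df\|_*=\sup\{|df[E]|:\|E\|_Y\le1\}$.

### 4.1. A bound for the Hellinger distance

**Lemma 1.** *Let $Q=\mathcal W(\Lambda,F)$. Let $P$ be a probability measure with a smooth density $e^\Phi$ with respect to $Q$ on an open subset $O$ of the domain of $Q$. Let $\chi$ be a Lipschitz function with values in $[0,1]$ and support in $O$. If $\|d\chi\|_*\le\epsilon$ and $\|d\Phi\|_*\le\epsilon$ almost everywhere on $\{\chi>0\}$, then*

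$$h^2(P,Q)\le2P(\chi<1)+5\epsilon^2.$$

**Proof.** The Brascamp–Lieb inequality states that, for a probability density $e^{-V}$ with $V''>0$ on an open convex set, $\operatorname{Var}f\le\mathbb E\langle(V'')^{-1}\nabla f,\nabla f\rangle$ for locally Lipschitz $f\in L^2$ (Brascamp and Lieb (1976), Bobkov and Ledoux (2000)). Applied to $f=\chi e^{\Phi/2}$, it gives $\operatorname{Var}_Qf\le9\epsilon^2/4$. Also $P(\chi=1)\le\mathbb E_Qf^2\le1$. Hence

$$1-\tfrac12h^2(P,Q)\ge\mathbb E_Qf\ge(\mathbb E_Qf)^2\ge P(\chi=1)-9\epsilon^2/4.\qquad\square$$

### 4.2. The differential of $\Psi$

Take $F=\widehat F$. Since $h^2\le2$, it is enough to consider $M\le c_0n_*$ for a small absolute constant $c_0\le1/2$. Suppose that $\lambda_{\min}(Y)\ge\mu_1+g/4$, and write $t=\mu_1-u$ with $0\le u\le\mu_1-\mu_n$.

Every eigenvalue $y$ of $Y$ satisfies $y-t\ge(g+u)/4$. By (7), for $j>M$,

$$\frac{y-t}{y-\widehat\ell_j}\ge\frac{y-t}{(y-t)+\mu_1-\mu_j}\ge\frac{r_j}4,\qquad\text{where }r_j=\frac{g+u}{\rho+u-\mu_j}\le1.$$

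By (4), $\sum_{j=1}^nr_j^2\ge n_*(g+u)/g\ge2M$. So the terms with $j>M$ carry at least half of this sum. In an eigenbasis of $Y$, $|E|_t^2=\sum_{i,l}E_{il}^2/[(y_i-t)(y_l-t)]$. It follows that $|E|_{\widehat\ell_j}^2\ge r_j^2|E|_t^2/16$, and then (11) gives

$$|E|_t\le8\Big(\frac{g}{n_*(g+u)}\Big)^{1/2}\|E\|_Y.\tag{12}$$

Put $K=W_tEW_t^T$, so that $\|K\|_{HS}=|E|_t$. Let $K^\triangle$ be the lower triangular matrix with $K^\triangle+(K^\triangle)^T=K$. Differentiating the Cholesky factorization in the direction $E$ gives $dL_t=L_tK^\triangle$, and hence $dW_t=-K^\triangle W_t$. Therefore

$$\big|d\operatorname{tr}(D_tW_tW_t^T)[E]\big|=2\big|\operatorname{tr}(D_tK^\triangle W_tW_t^T)\big|\le2|E|_t\,\|(Y-tI)^{-1}\|_{HS}\le\frac{8\sqrt M}{g+u}|E|_t.$$

The differential of $\log\det(Y-\mu_nI)$ is at most $\sqrt M|E|_{\mu_n}$ in absolute value. Combining these bounds with (10) and (12),

$$\|d\Psi\|_*\le C\sqrt{\frac M{n_*}}\Big(1+\int_0^\infty\frac{g^{1/2}\,du}{(g+u)^{3/2}}\Big)=3C\sqrt{\frac M{n_*}}.\tag{13}$$

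This bound holds for every $b$.

### 4.3. Completion of the proof

Let $\chi$ be the function of $\lambda_{\min}(Y)$ that vanishes below $\mu_1+g/4$, equals one above $\mu_1+g/2$, and is linear in between. In the transition region, with $v$ a unit eigenvector for $\lambda_{\min}(Y)$, (12) gives almost everywhere

$$|d\chi[E]|=\frac4g|v^TEv|\le2|E|_{\mu_1}\le16\,n_*^{-1/2}\|E\|_Y.$$

Lemma 1, with $O=\{Y>\mu_1I\}$, and (13) now yield

$$h^2\big(P_b,\mathcal W(\Lambda,\widehat F)\big)\le2P_b\big(\lambda_{\min}(Y)<\rho-g/2\big)+CM/n_*.$$

By Proposition 1, the mean over $b$ of the probability on the right is $\mathbb P(\widehat\ell_M<\rho-g/2\mid\mathbf X_B)$. By Proposition 2, this is at most $C/n_*$ when $c_0$ is small. Passing to eigenvalues and averaging over $\mathbf X_B$ proves (5) with $\mathcal L(\widehat\ell_A\mid b,\mathbf X_B)$ in place of $\mathcal L(\widehat\ell_A\mid\widehat\ell_B)$. Since $\widehat F$ is a function of $\widehat\ell_B=b^M$, convexity of $h^2$ gives (5). $\square$

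## 5. Specialization to Gaussian Noise

### 5.1. Proof of Theorem 2

The theorem follows from Theorem 1, the inequality $e^{-x}\le1/x$, and the following result, which is proved in Appendix B.

**Proposition 3.** *Under the hypotheses of Theorem 2, $\mathbb P(n_*<cn\delta^3)\le C\exp(-cn\delta^3)$, where $c,C>0$ depend only on $\gamma_0$.*

### 5.2. Proof of Theorem 3

Rescale so that $\ell_M=1$. Constants now depend only on $\delta$, and one may assume $M\le c_0n$ with $c_0$ small. Define $\psi_0$ and $F_0$ in the same way as $\psi$ and $F_\Sigma$, using only the indices $j>M$. The following estimate is proved in Appendix B. Its constant does not depend on $\ell_1$.

**Proposition 4.** *If $f\in C^{13}(\mathbb R)$ is supported in $[-L,L]$, then both $\operatorname{tr}f(H_0)-n\int f\,dF_0$ and $\operatorname{tr}f(H_M)-n\int f\,dF_\Sigma$ have $L^2$ norm at most $C(\delta,L)\|f\|_{C^{13}}$.*

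*The spectral gap.* Put $\alpha_0=1-\delta^2/8$. For $\alpha\ge\alpha_0$ and $j>M$, one has $\alpha-\ell_j\ge(1-\delta/8)(1-\ell_j)$. So (6) gives $\delta/2\le\psi_0'\le1$ on $[\alpha_0,\infty)$. Define

$$x_0=\psi_0(\alpha_0),\qquad\eta=\frac{\psi_0(1)-x_0}6,\qquad x_i=x_0+i\eta=\psi_0(\alpha_i),\quad\alpha_i\in[\alpha_0,1].$$

Then $c\le\eta\le x_0\le C$ and $\alpha_5\le1-\eta$.

By Silverstein and Choi (1995, Thm 4.2), if $\alpha\notin\{0,\ell_1,\ldots,\ell_N\}$ is real and $\psi'(\alpha)>0$, then $\psi(\alpha)\notin\operatorname{supp}F_\Sigma$ and $\int(\psi(\alpha)-t)^{-1}dF_\Sigma=1/\alpha$. The same holds for $\psi_0$ and $F_0$, so $F_0$ is supported in $[0,x_0]$. On $[\alpha_0,\alpha_3]$, the function $\psi-\psi_0$ is negative, and both it and its derivative are $O(M/n)$. For small $c_0$, the support of $F_\Sigma$ therefore avoids $[x_0,x_2]$.

Take a circle with diameter $[x_0,x']$, where $x'$ is large. The map $\alpha(z)$ preserves both half-planes, with $\alpha(x_0)\in(\ell_{M+1},\ell_M)$ and $\alpha(x')>\ell_1$. So the image of the circle winds once around $\ell_1,\ldots,\ell_M$, and around no other pole of $\psi'(\alpha)/\alpha$. Each spike contributes a residue $1/n$, whence

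$$F_\Sigma((x_0,\infty))=\frac1{2\pi i}\oint\frac{dz}{\alpha(z)}=\frac1{2\pi i}\oint\frac{\psi'(\alpha)}\alpha\,d\alpha=\frac Mn.$$

Thus $F_\Sigma^-$ is the restriction of $F_\Sigma$ to $[0,x_0]$.

*A good event.* Let $\vartheta$ be a smooth function that equals one on $[0,x_1]$, is supported in $[-\eta,x_2]$, and has $\|\vartheta\|_{C^{13}}\le C$. Lemma A.1 gives $\mathbb P(\mu_1>x_1)\le e^{-cn}$. Also $\int(x_5-t)^{-1}dF_0=1/\alpha_5\ge1+\eta$. Apply Proposition 4 to $\vartheta(t)/(x_5-t)$ and use Chebyshev's inequality. It follows that $\mu_1\le x_1$ and $\rho\ge x_5$, except with probability $C/n$. On this event $n_*\ge cn$ by (4).

Theorem 1, and Proposition 2 with $\epsilon=\eta/x_5$, now give

$$\mathbb E\,h^2\big(\mathcal L(\widehat\ell_A\mid\widehat\ell_B),\mathcal W_{\rm eig}(\Lambda,\widehat F)\big)\le\frac{CM}n,\qquad\mathbb P(J^c)\le\frac Cn,\tag{14}$$

where $J=\{\widehat\ell_{M+1}\le x_1,\ \widehat\ell_M>x_4\}$. Let $\pi$ be the probability of $\{\lambda_{\min}(Y)<x_4\}$ under $\mathcal W(\Lambda,\widehat F)$. Any two laws satisfy $Q(\cdot)\le2P(\cdot)+2h^2(P,Q)$, so (14) implies $\mathbb E\pi\le CM/n$.

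*Replacement of $\widehat F$.* On $J$, define

$$\Xi=\sup_{x\ge x_3}\Big|n\int\frac x{x-t}\,d(\widehat F-F_\Sigma^-)(t)\Big|,\qquad f_m(t)=(t/x_3)^m\vartheta(t).$$

Expansion in a geometric series gives $\Xi\le\sum_{m\ge0}|\operatorname{tr}f_m(H_M)-n\int f_m\,dF_\Sigma|$. Since $\|f_m\|_{C^{13}}\le C(m+1)^{13}(1-c)^m$, Proposition 4 shows that $\mathbb E[\Xi^2\mathbb I_J]\le C$.

Apply Lemma 1 on $J$, with $P=\mathcal W(\Lambda,\widehat F)$, $Q=\mathcal W(\Lambda,F_\Sigma^-)$ and $O=\{Y>x_2I\}$. Let $\chi$ increase linearly from zero to one as $\lambda_{\min}(Y)$ goes from $x_3$ to $x_4$. On $\{\chi>0\}$,

$$\|E\|_Y^2\ge\frac n4|E|_0^2,\qquad|d\Phi[E]|\le\frac12\sqrt M\,\Xi\,|E|_0,\qquad|d\chi[E]|\le C|E|_0.$$

Hence $h^2(P,Q)\le2\pi+C(1+M\Xi^2)/n$ on $J$, and so $\mathbb Eh^2(P,Q)\le CM/n$. Together with (14), this gives

$$\mathbb E\,h^2\big(\mathcal L(\widehat\ell_A\mid\widehat\ell_B),\mathcal W_{\rm eig}(\Lambda,F_\Sigma^-)\big)\le CM/n.$$

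The left side is the square of the distance in Theorem 3. $\square$

### 5.3. Proof of Theorem 4

Let $P$ be the joint law and $P'$ the product of its marginals. Theorem 3 and the triangle inequality give $h(P,P')\le C\sqrt{M/n}$, which proves the upper bound.

For the lower bound, take $\ell_M=1$ and write $H_M=n^{-1}\sum_{j=1}^N\ell_jz_jz_j^T$ with i.i.d. standard Gaussian vectors $z_j$. Put $T=\sum_{\nu\le M}\widehat\ell_\nu$ and $T'=\sum_{j>M}\widehat\ell_j$. Let $\Pi$ be the projection onto the leading $M$ eigenvectors of $H_M$. Almost surely,

$$\nabla_{z_j}T=\frac{2\ell_j}n\Pi z_j,\qquad\nabla_{z_j}T'=\frac{2\ell_j}n(I-\Pi)z_j.\tag{15}$$

Both functions are even. Denote their components in the Wiener chaos of order $2q$ by $T_q$ and $T_q'$. Since $T+T'$ is quadratic, $T_q'=-T_q$ for $q\ge2$. The gradients in (15) are orthogonal, so $\sum_q2q\,\mathbb ET_qT_q'=0$. Consequently

$$\operatorname{Cov}(T,T')=\sum_{q\ge2}(q-1)\mathbb ET_q^2\ge\frac14\mathbb E\|\nabla(T-T_1)\|^2.$$

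The function $T$ is invariant under a common rotation of the $z_j$ and under a sign change of any one of them. So $T_1=\sum_jc_j(\|z_j\|^2-n)$, and $\nabla_{z_j}T_1$ is parallel to $z_j$. The squared distance from $\Pi z_j$ to the line through $z_j$ is $\|\Pi z_j\|^2\omega_j$, where $\omega_j=1-\|\Pi z_j\|^2/\|z_j\|^2$. Therefore

$$\operatorname{Cov}(T,T')\ge\frac{\delta^2}{n^2}\sum_j\mathbb E\big[\|\Pi z_j\|^2\omega_j\big].\tag{16}$$

Let $\Pi_j$ be the leading rank $M$ projection of $H^{(j)}=H_M-\ell_jz_jz_j^T/n$. Adding the inequalities $\operatorname{tr}\Pi H_M\ge\operatorname{tr}\Pi_jH_M$ and $\operatorname{tr}\Pi_jH^{(j)}\ge\operatorname{tr}\Pi H^{(j)}$ gives $\|\Pi z_j\|^2\ge\|\Pi_jz_j\|^2$. The latter variable is $\chi^2_M$, and $\mathbb P(\chi_M^2<\epsilon M)\le(e\epsilon)^{M/2}\le1/8$ for $\epsilon=1/(64e)$.

Next, $G=\sum_jz_jz_j^T/\|z_j\|^2$ satisfies $\mathbb E\|G\|_{HS}^2\le N+N^2/n$. Hence

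$$\mathbb E\sum_j\omega_j=N-\mathbb E\operatorname{tr}\Pi G\ge N-\sqrt{M(N+N^2/n)}\ge N/4.$$

The sum in (16) is thus at least $\epsilon M(N/4-N/8)$, and $\operatorname{Cov}(T,T')\ge cM/n$.

By (15), $\|\nabla T\|^2\le C\|H_M\|M/n$ and $\|\nabla T'\|^2\le C\|H_M\|$. Every moment of $\|H_M\|$ is bounded. By the Gaussian Poincaré inequality in $L^8$, the variable $U=\sqrt{n/M}\,(T-\mathbb ET)(T'-\mathbb ET')$ has a bounded fourth moment under both $P$ and $P'$. Two applications of the Cauchy–Schwarz inequality give

$$c\frac Mn\le\Big(\int U\,d(P-P')\Big)^2\le2d_{TV}(P,P')\int U^2\,d|P-P'|\le C\,d_{TV}(P,P')\,h(P,P').$$

The bound on $h(P,P')$ completes the proof. $\square$

## Appendix A

### A.1. Proof of Proposition 2

This is the usual counting argument for outliers, as in Huang (2018). Put $x=\rho-\epsilon g$ and $R=(xI-H_0)^{-1}$. By Sylvester's law of inertia, $\widehat\ell_M>x$ if and only if $\mathbf Z_AR\mathbf Z_A^T>n\Lambda^{-1}$. Since $x-\mu_j\ge(\rho-\mu_j)/2$,

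$$\operatorname{tr}R-\frac n{\ell_M}=\sum_j\frac{\epsilon g}{(x-\mu_j)(\rho-\mu_j)}\ge2\tau,\qquad\text{where }\tau=\frac{\epsilon g}4\operatorname{tr}R^2.$$

So it is enough that $\|\mathbf Z_AR\mathbf Z_A^T-(\operatorname{tr}R)I\|<2\tau$. For a fixed unit vector $v$, Bernstein's inequality gives

$$\mathbb P\big(|v^T\mathbf Z_AR\mathbf Z_A^Tv-\operatorname{tr}R|\ge\tau\big)\le2\exp\Big(-c\min\Big\{\frac{\tau^2}{\operatorname{tr}R^2},\frac\tau{\|R\|}\Big\}\Big).$$

Here $\|R\|\le2/g$ and $g^2\operatorname{tr}R^2\ge n_*$. A union bound over a $1/4$-net of the sphere with at most $9^M$ points finishes the proof. $\square$

### A.2. The largest noise eigenvalue

**Lemma A.1.** *In the setting of Section 5.2, $\mathbb P(\sqrt{\mu_1}>\sqrt{x_0}+t)\le e^{-nt^2/2}$ for $t>0$.*

**Proof.** The argument is the Gaussian comparison used by Davidson and Szarek (2001). Write $\mathbf X_B=D^{1/2}Z$, where $D=\mathrm{diag}(\ell_j)_{j>M}$. Let $\xi_0\in\mathbb R$, $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^{N-M}$ be standard Gaussian, independent of each other and of $Z$. For unit vectors $u,v$ and $w=D^{1/2}u$, the processes $w^TZv+\|w\|\xi_0$ and $\|w\|\xi^Tv+\zeta^Tw$ have equal variances. The covariance of the first exceeds that of the second by $(\|w\|\|w'\|-w^Tw')(1-v^Tv')\ge0$. The inequalities of Jensen, Slepian and Cauchy–Schwarz give

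$$\mathbb E\|\mathbf X_B\|\le\mathbb E\sup_u\big(\|w\|\|\xi\|+\zeta^Tw\big)\le\mathbb E\Big(\alpha_0\|\xi\|^2+\sum_{j>M}\frac{\alpha_0\ell_j\zeta_j^2}{\alpha_0-\ell_j}\Big)^{1/2}\le\sqrt{nx_0}.$$

The middle step uses $\|w\|^2/\alpha_0+u^T(I-D/\alpha_0)u=1$. Since $\|\mathbf X_B\|$ is a $1$-Lipschitz function of $Z$, Gaussian concentration applies. $\square$

## Appendix B

### B.1. Proof of Proposition 3

Write $p=N-M$, $\gamma=\gamma_n$, $\kappa=(1+\sqrt\gamma)^2$ and $Z=\mathbf X_B$. One may assume $n\delta^3\ge1$. By Ledoux and Rider (2010, Thm 2),

$$\mathbb P(\mu_1>\kappa+y)\le C\exp(-cny^{3/2}),\qquad0<y\le1.\tag{17}$$

*Step 1: a lower bound for $g$.* This step uses a loop equation; compare Bourgade, Mody and Pain (2022). Put $\alpha=1+\sqrt\gamma+\delta/2$ and $x=\alpha+\gamma\alpha/(\alpha-1)$. Then $y=x-\kappa=\delta^2/(4(\alpha-1))$ is at most one and is of order $\delta^2$. The polynomial

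$$q(s)=xs^2-(x+1-\gamma)s+1$$

has smaller root $1/\alpha$ and discriminant $y(x-(1-\sqrt\gamma)^2)$. Put $s_0=1/(\alpha+\delta/2)\ge1/\ell_M$. Then $q\ge c\delta^2$ for $s\le s_0$, $q\ge0$ for $s\le1/\alpha$, and $q\ge-C\delta^2$ everywhere.

On $\{\mu_1<x\}$, let $R=(xI-H_0)^{-1}$ and $s=n^{-1}\operatorname{tr}R$. Let $\chi$ decrease linearly from one to zero on $[\kappa+y/4,\kappa+y/2]$, and be constant on either side. Put $\varphi(s)=\min\{1,e^{-ny(s-s_0)/4}\}$ and $f=\chi(\mu_1)\varphi(s)$. Direct differentiation gives

$$\operatorname{div}(ZR)=p\operatorname{tr}R+\operatorname{tr}(H_0R)\operatorname{tr}R+\operatorname{tr}(H_0R^2).$$

Also $\operatorname{tr}H_0R=n(xs-1)$, and the derivative of $H_0$ in the direction $ZR$ is $2H_0R$. Gaussian integration by parts, applied to the compactly supported Lipschitz field $fZR$, therefore yields

$$\mathbb E\big[f\{n^2q(s)+\operatorname{tr}H_0R^2\}\big]=\mathbb E\Big[\frac2n\chi|\varphi'|\operatorname{tr}H_0R^3+|\chi'|\varphi\frac{2\mu_1}{x-\mu_1}\Big].$$

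On the support of $\chi$ one has $\|R\|\le2/y$. So the first term inside the expectation on the right is at most $f\operatorname{tr}H_0R^2$. Cancelling it and using (17) gives $\mathbb E[fq(s)]\le C(ny)^{-2}e^{-cn\delta^3}$. Since $\varphi\le e^{-cn\delta^3}$ for $s\ge1/\alpha$, the bounds on $q$ imply

$$\mathbb P(\mu_1\le\kappa+y/4,\ s\le s_0)\le C\big(1+(n\delta^3)^{-2}\big)e^{-cn\delta^3}.$$

If $\mu_1<x$ and $s>s_0$, then $\rho>x$. Hence, except with probability $Ce^{-cn\delta^3}$,

$$\mu_1\le\kappa+C\delta^2,\qquad g\ge c\delta^2.\tag{18}$$

*Step 2: eigenvalues near the edge.* The claim is that, for $0<w\le1$,

$$\mathbb P\big(\#\{j:\mu_j\ge\kappa-w\}<cnw^{3/2}\big)\le C\exp(-cnw^{3/2}).\tag{19}$$

Put $n_1=\max(p,n)$ and $n_2=\min(p,n)$. By the bidiagonal reduction (Silverstein (1985)), the singular values of $Z$ are distributed as the positive eigenvalues of a symmetric tridiagonal matrix $\mathcal J$ of size $2n_2$. Its diagonal is zero, and its off-diagonal entries are independent $\chi_{n_1},\chi_{n_2-1},\chi_{n_1-1},\chi_{n_2-2},\ldots$. Test vectors for such matrices were used by Ledoux and Rider (2010).

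Let $L=\lceil C_1w^{-1/2}\rceil$ with $C_1$ large. If $L^3>n$, then (19) is trivial. Otherwise, for $0\le r<\lfloor n/L^3\rfloor$, let $v_r$ be the unit vector with entry $L^{-1/2}\sin(\pi i/2L)$ in position $2Lr+i$, for $1\le i<2L$. The supports are disjoint and non-adjacent. So the compression of $\mathcal J$ to the span of the $v_r$ is diagonal, with independent entries.

By symmetry, the products of adjacent coordinates of $v_r$ sum to $\frac12\cos(\pi/2L)$ over the odd positions, and likewise over the even positions. Since $\mathbb E\chi_m\ge\sqrt{m-1}$ and $\operatorname{Var}\chi_m\le1$,

$$\mathbb E\,v_r^T\mathcal Jv_r\ge\sqrt{n\kappa}-C\sqrt n/L^2,\qquad\operatorname{Var}(v_r^T\mathcal Jv_r)\le4/L\le4n/L^4.$$

Each diagonal entry of the compression thus exceeds $\sqrt{n\kappa}-(C+4)\sqrt n/L^2$ with probability at least $3/4$. By Hoeffding's inequality, at least half of them do so, except with probability $e^{-cn/L^3}$. The min-max principle gives (19).

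*Step 3: conclusion.* Apply (19) to all $w=2^r\delta^2\le1$, $r\ge0$. The failure probabilities sum to at most $Ce^{-cn\delta^3}$. Suppose that none of these failures occurs and that (18) holds. Given $0\le u\le\mu_1$, choose such a $w$ comparable to $\min(g+u,1)$. Every $\mu_j\ge\kappa-w$ then satisfies $\rho+u-\mu_j\le C(g+u)$. The sum in (4) is therefore at least

$$\frac{cng\,\min(g+u,1)^{3/2}}{g+u}\ge c'n\min(g,1)^{3/2}\ge c''n\delta^3.\qquad\square$$

### B.2. Proof of Proposition 4

For bounded $\Sigma$, estimates of this type are standard (see Najim and Yao (2016)). The stability step below follows Haagerup and Thorbjørnsen (2005). The proof is written for $H=H_M=n^{-1}\sum_j\ell_jz_jz_j^T$. For $H_0$, omit the indices $j\le M$.

Let $z$ be bounded, with $v=\operatorname{Im}z\in(0,1]$. Let $R=(zI-H)^{-1}$, and let $R_j$ be the same resolvent with the $j$th summand of $H$ removed. Put

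$$m=n^{-1}\mathbb E\operatorname{tr}R,\qquad q_j=n^{-1}z_j^TR_jz_j,\qquad r_j=n^{-1}z_j^TR_j^2z_j,\qquad e_j=\min(\ell_j,1).$$

A bar denotes expectation over $z_j$. By (6), $\sum_je_j\le Cn$.

If $q$ is the value at $z$ of the Cauchy transform of a positive measure on $[0,\infty)$, then $\operatorname{Im}[z(1-\ell_jq)]\ge v$. Hence $|1-\ell_jq|^{-1}\le C/v$. The event $\Omega=\{\operatorname{tr}H_0\le2n/\delta\}$ has probability at least $1-C/n^2$. On $\Omega$, interlacing shows that at least $n/4$ eigenvalues of $H$ are bounded by $C$, also after a summand is removed. So $|\operatorname{Im}\bar q_j|\ge cv$ on $\Omega$, and $|\operatorname{Im}m|\ge cv$. It follows that

$$\frac{\ell_j}{|1-\ell_jm|}+\frac{\ell_j}{|1-\ell_j\bar q_j|}\le\frac{Ce_j}v,\tag{20}$$

where the restriction to $\Omega$ is needed only for the second term with $j\le M$.

One has $\operatorname{tr}R-\operatorname{tr}R_j=\ell_jr_j/(1-\ell_jq_j)$. Both this quantity and $\ell_j\bar r_j/(1-\ell_j\bar q_j)$ are at most $1/v$ in modulus. Their difference equals

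$$\frac{\ell_j}{1-\ell_j\bar q_j}\Big[r_j-\bar r_j+\frac{\ell_jr_j}{1-\ell_jq_j}(q_j-\bar q_j)\Big].$$

The conditional variances of $q_j$ and $r_j$ are at most $2/(nv^2)$ and $2/(nv^4)$. The Efron–Stein inequality and (20) therefore give $\operatorname{Var}\operatorname{tr}R\le Cv^{-6}$. Consequently $|\mathbb Eq_j-m|\le1/(nv)$ and $\mathbb E|q_j-m|^2\le C/(nv^6)$.

Take expectations in the identity $z\operatorname{tr}R-n=\sum_j\ell_jq_j/(1-\ell_jq_j)$, and use

$$\frac{\ell q}{1-\ell q}-\frac{\ell m}{1-\ell m}=\frac{\ell(q-m)}{(1-\ell m)^2}+\frac{\ell^2(q-m)^2}{(1-\ell m)^2(1-\ell q)}.$$

After division by $nm$, this shows that $z'=\psi(1/m)$ satisfies $|z'-z|\le C/(nv^{10})$. If $|z'-z|\le v/2$, uniqueness gives $m=1/\alpha(z')$. Otherwise, use $|m-1/\alpha(z)|\le2/v$. In both cases $|m-1/\alpha(z)|\le4|z'-z|/v^2$. Thus

$$\|\operatorname{tr}R-n/\alpha(z)\|_{L^2}\le Cv^{-12}.$$

Finally, $f$ has a compactly supported almost analytic extension $\tilde f$, vanishing for $|v|>1$, with $|\bar\partial\tilde f|\le C\|f\|_{C^{13}}|v|^{12}$. The Helffer–Sjöstrand formula and Minkowski's inequality complete the proof. $\square$
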